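\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ind}{\mathbf{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hq}{\widehat q}
\newcommand{\hC}{\widehat C_n}

\title{Conformal prediction with local hedging:\\
robust guarantees that survive selection on the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

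\begin{abstract}
We study prediction sets whose coverage is robust to an unknown reweighting of
the test population. Hore and Barber showed that randomly localized conformal
prediction (RLCP) with bandwidth $h$ loses only $O(h)$ coverage under a Lipschitz
covariate shift. Their theorem requires the shift to ignore the reported set, so
it does not apply if, for example, only short intervals are acted upon. When the
shift may depend on the reported score threshold, we show that box-kernel RLCP in
dimension $d$ has worst-case error at least of order $n^{-1/(d+2)}$, whatever its
bandwidth.

We introduce hedged localized conformal prediction (HLCP), a marginally valid
method that keeps the $O(h)$ guarantee under arbitrary dependence on the
threshold. For $d\ge3$ its error is $O((\log n/n)^{1/d})$, with no smoothness
assumption on the distribution, and no threshold procedure can improve on
$n^{-1/d}$. For shifts that may also depend on the calibration data, we find the
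minimax error in every dimension as a function of $n$ and of a bound on the score
density. This rate is sharp up to constants, apart from a factor of at most
$(\log n)^{1/d}$ in one regime.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} conformal prediction, local coverage,
covariate shift, threshold calibration, minimax rates

\section{Introduction}

Suppose that calibration data $D_n=\{(X_i,Y_i)\}_{i=1}^n$ and a test point
$(X_{n+1},Y_{n+1})$ are drawn i.i.d.\ from an unknown distribution $P$ on
$\cX\times\cY$. Fix a pretrained real-valued score $s$ and write
$S_i=s(X_i,Y_i)$. A \emph{threshold procedure} uses $D_n$, $X_{n+1}$ and possibly
external randomness to choose $\hq\in[-\infty,\infty]$, and reports
\[\hC(X_{n+1})=\{y\in\cY: s(X_{n+1},y)\le\hq\}.\]
For the score $|y-\widehat f(x)|$, this is an interval of half-width $\hq$.
Conformal prediction \citep{vovk2005} chooses $\hq$ so that $Y_{n+1}$ is covered
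with probability at least $1-\alpha$. No informative method can promise this
conditionally on a continuous feature, for all $P$
\citep{vovk2012,lei2014,barber2021}, and so one looks for relaxations.

\paragraph{Coverage under covariate shift.}
One relaxation asks for approximate coverage after the law of $X_{n+1}$ is
reweighted by an unknown but regular function $g(x)$. Taking
$g(x)=\ind\{x\in B\}$ gives coverage within a subpopulation $B$.

\paragraph{Coverage after the threshold is seen.}
The population on which predictions are used often depends on the predictions
themselves. A clinic may act on an interval only when it is short, with a cutoff
that varies with the patient's age. The reweighting is then a function $g(x,t)$ of
both the feature and the threshold. For bounded measurable $g$, define
\begin{equation}\label{eq:err}
\Err(g)=\E\Big[g(X_{n+1},\hq)\,\big(\ind\{Y_{n+1}\in\hC(X_{n+1})\}-(1-\alpha)\big)\Big].
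\end{equation}
If $g\ge0$, the coverage in the reweighted population equals
\[1-\alpha+\frac{\Err(g)}{\E[g(X_{n+1},\hq)]}.\]
Covariate shift is the case $g=g(x)$. Allowing dependence on $t$ is a real
strengthening. The procedure that reports $\cY$ with probability $1-\alpha$, and
$\varnothing$ otherwise, has zero error for every $g(x)$, but a function of $t$
exposes it \citep{jung2023}.

\subsection{Background: local weights and covariate shift}

\citet{hore2025}, building on \citet{tibshirani2019} and \citet{guan2023},
proposed RLCP. It draws $\widetilde X$ from a kernel $H(X_{n+1},\cdot)$ and takes
$\hq$ to be the $(1-\alpha)$-quantile of $S_1,\dots,S_n,+\infty$ with weights
proportional to $H(X_i,\widetilde X)$, $i\le n+1$. Their main result (Theorem~3
there) states that for every $P$ and every $g=g(x)\ge0$,
\[\Err(g)\ge-\inf_{A,\epsilon}\Big\{\epsilon L_{g,2\epsilon,A}
+\|g\|_\infty\P\{\|X_{n+1}-\widetilde X\|>\epsilon\}+\|g\|_\infty P_X(A^c)\Big\},\]
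where $rL_{g,r,A}$ is the largest change in $g$ between points of $A$ at distance
at most $r$. A smoothed version of RLCP satisfies the two-sided bound. If $H$ is
uniform on a ball of diameter $h$ and $g$ is $L$-Lipschitz on $A$, this gives
\begin{equation}\label{eq:hb}
\Err(g)\ge-\tfrac12Lh-\|g\|_\infty P_X(A^c).
\end{equation}
For uniform features on $[0,1]^d$ and $h\le1$, the window of RLCP is empty, and
its output is trivial, with probability at least $(1-h^d)^n$. Keeping this
probability below $h$ requires $h\gtrsim(\log n/n)^{1/d}$, which is therefore the
natural limit of~\eqref{eq:hb}.

\subsection{Our contributions}

We construct a method, HLCP, that meets three aims.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item It has marginal coverage at least $1-\alpha$, and its threshold is infinite
with probability at most $4/(\alpha n)$ (Theorem~\ref{thm:marginal}).
\item It satisfies a distribution-free, two-sided bound of the
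form~\eqref{eq:hb} in which $g$ may depend on the threshold in any measurable way
(Theorem~\ref{thm:main}). For $d\ge3$ the bound is $O(h)$ all the way down to
$h\asymp(\log n/n)^{1/d}$ (Corollary~\ref{cor:cube}).
\item With suitable tuning, it also controls reweightings chosen after seeing the
calibration data (Theorem~\ref{thm:uniform}).
\end{enumerate}
Theorem~\ref{thm:lower} gives lower bounds for all threshold procedures. For
$d\ge3$ and $g$ bounded and Lipschitz in $x$, the worst-case errors compare as
follows.
\begin{center}\small
\begin{tabular}{llccc}
\toprule
$g$ may depend on & Score distribution & RLCP & HLCP & Any procedure\\
\midrule
$x,\hq$ & arbitrary & $\gtrsim n^{-1/(d+2)}$ & $\lesssim(\log n/n)^{1/d}$ & $\gtrsim n^{-1/d}$\\
$x,\hq,D_n$ & bounded density & $\gtrsim n^{-1/(d+2)}$ & $\lesssim(\log n/n)^{1/d}$ & $\gtrsim n^{-1/d}$\\
$x,\hq,D_n$ & arbitrary & $\gtrsim n^{-1/(d+2)}$ & $\lesssim n^{-1/(d+2)}$ & $\gtrsim n^{-1/(d+2)}$\\
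\bottomrule
\end{tabular}
\end{center}

\paragraph{Conventions.}
We write $(X,S)$ for a fresh feature and its score, and take the \emph{marginal}
law of $S$ to be nonatomic. The conditional law is unrestricted; for instance, $S$
may be a function of $X$. Atoms are handled by the usual tie-breaking
(Section~\ref{sec:role}). When $\cX=[0,1]^d$ we use the $\ell_\infty$ norm and let
\[\cG=\{g: \|g\|_\infty\le1,\ g(\cdot,t)\text{ is $1$-Lipschitz for every $t$}\}.\]
Since $\Err(g)=\Err(1+g/2)-\Err(1-g/2)$, lower bounds over $\cG$ also apply to
reweightings with values in $[\frac12,\frac32]$. For $k<\infty$, let $\cP_k$ be
the set of $P$ under which $S\in[0,1]$ has a conditional density at most $k$ given
$X$. Let $\cP_\infty$ be the set of all $P$ with nonatomic $S$. Lower bounds are
stated for $\cY=[0,1]$ and $s(x,y)=y$.

\paragraph{Organization of the paper.}
Section~\ref{sec:rlcp} explains why RLCP falls short of (A2).
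Section~\ref{sec:method} defines HLCP, and Section~\ref{sec:theory} gives its
guarantees. Section~\ref{sec:discussion} discusses related work and limitations.
The remaining proofs are in the Appendix.

\section{The limits of local weights}\label{sec:rlcp}

The RLCP threshold is a quantile of about $nh^d$ scores. It is sometimes too low
and sometimes too high, and~\eqref{eq:hb} holds because these errors cancel. A user
who selects on $\hq$ undoes the cancellation.

\begin{proposition}\label{prop:rlcp}
Let $\cX=[0,1]^d$, and run RLCP, smoothed or not, with a kernel that is uniform on
an $\ell_2$ or $\ell_\infty$ ball of diameter $h$. There are $c>0$ and $n_0$,
depending only on $(\alpha,d)$, such that for all $n\ge n_0$ and all $h>0$,
\[\sup_{P\in\cP_3}\sup_{g\in\cG}|\Err(g)|
\ge c\min\big\{1,\max\{h,(nh^d)^{-1/2}\}\big\}\ge c\,n^{-1/(d+2)}.\]
\end{proposition}

The proof is in Appendix~\ref{app:rlcp}. To do better, we need errors that cancel
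\emph{at each fixed value of the threshold}. This suggests reversing the usual
order of calibration. Instead of fixing a population and estimating its threshold,
we fix a threshold and estimate a mixture of neighbouring populations for which it
is correct.

\section{Hedged localized conformal prediction}\label{sec:method}

Let $\cQ_0=\{\cX\},\cQ_1,\dots,\cQ_J$, with $J\ge1$, be partitions of $\cX$ into
nonempty measurable cells. Each cell of $\cQ_j$, $j<J$, is the union of two cells
of $\cQ_{j+1}$, its children. Assume $n\ge2/\alpha$ and put $\beta=1-\alpha+1/n$.
Choose batch sizes $n_j$ and tolerances $\eta_j>0$ such that
\begin{equation}\label{eq:tuning}
\sum_{j<J}n_j\le\frac n4,\qquad \frac{C_0\,2^j\log n}{n_j}\le\eta_j^2\le1
\quad(0\le j<J).
\end{equation}
Here $C_0\ge32$ is an absolute constant, fixed in Appendix~\ref{app:lemma}. Note
that~\eqref{eq:tuning} forces $2^J\le n$. Split $D_n$ into a \emph{comparison
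batch} and a \emph{balancing batch} of size $n_j$ for each depth $j<J$, and a final
batch of size at least $n/2$.

A \emph{pool} is a function $u:\cX\to[0,1]$, representing a fraction $u(x)$ of the
population at each $x$. Its excess coverage at threshold $t$ is
\[R_u(t)=\E\big[u(X)(\ind\{S\le t\}-\beta)\big],\]
where $u$ and $t$ are held fixed in the expectation. This is linear in $u$ and
nondecreasing in $t$.

Each leaf $Q\in\cQ_J$ starts with the pool $u_Q=\ind_Q$. For $j=J-1,\dots,0$, each
cell $Q\in\cQ_j$ receives the pools of its two children and proceeds as follows.
\begin{enumerate}
\item \textbf{Compare.} Hats denote empirical versions on the comparison batch of
depth $j$. Put $\theta_Q=\eta_j(\widehat P_X(Q)+2^{-j})$, and let $\widehat R(t)$
be the larger of the two pools' empirical excess coverages. If
$\widehat R(+\infty)\le2\theta_Q$, go to Step~2. Otherwise
\[I_Q=\{t:\theta_Q\le\widehat R(t)\le2\theta_Q\}\]
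is a nonempty interval $[t_-,t_+)$, because $\widehat R(-\infty)\le0$ and the
jumps of $\widehat R$ are at most $1/n_j\le\theta_Q$. Let $t_Q$ be the dyadic
rational in $I_Q$ with least denominator (the smallest, if there are several). Call
the pool attaining $\widehat R(t_Q)$ $u$, call the other one $v$, and put
$\widehat b=-\widehat R_v(t_Q)$. Go to Step~2 if $\widehat b\le8\theta_Q$, and to
Step~3 otherwise.

\item \textbf{Merge.} Let $u_Q$ be the sum of the two pools, and finish with $Q$.

\item \textbf{Hedge.} Index the balancing batch of depth $j$ by $i=1,\dots,n_j$.
Put
\[A_i=u(X_i)(\ind\{S_i\le t_Q\}-\beta),\qquad
\bar B_i=v(X_i)(\beta-\ind\{S_i\le t_Q\}).\]
Independently, let $B_i=\operatorname{sign}(\bar B_i)$ with probability
$|\bar B_i|$, and $B_i=0$ otherwise. With $\ell=\lceil n_j\widehat b/2\rceil$,
define
\begin{equation}\label{eq:lambda}
\tau=\min\{i:B_1+\dots+B_i=\ell\},\qquad\lambda=\frac{A_1+\dots+A_\tau}{\ell}.
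\end{equation}
If $\ell$ is never reached (so $\tau=\infty$), or if $\lambda\notin[0,1]$, set
$\lambda=0$. Assign the threshold $t_Q$ to the pool $w_Q=u+\lambda v$, and pass on
$u_Q=(1-\lambda)v$.
\end{enumerate}

The pool $u_\cX$ left at the root is calibrated by split conformal prediction. Keep
each point of the final batch with probability $u_\cX(X_i)$. If $N$ points are
kept, let $t_*$ be the $\lceil\beta(N+1)\rceil$-th smallest among their scores and
$+\infty$.

Each step conserves weight, so $u_\cX+\sum_Qw_Q\equiv1$, where the sum is over
hedged cells. At test time HLCP reports
\[\hq=t_Q\text{ with probability }w_Q(X_{n+1}),\qquad
\hq=t_*\text{ with probability }u_\cX(X_{n+1}).\]

\subsection{The role of $\lambda$}\label{sec:role}

At a hedged cell, $t_Q$ is slightly too high for $u$ and clearly too low for $v$.
With $a=R_u(t_Q)$ and $b=-R_v(t_Q)$, the mixture $u+(a/b)v$ would have coverage
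exactly $\beta$. A plug-in estimate of $a/b$ is biased, and the biases could add
up over the cells. The walk in~\eqref{eq:lambda} cannot overshoot $\ell$, so
\[a-\lambda b=\frac1\ell\sum_{i\le\tau}(aB_i-bA_i)\]
unless $\lambda$ was reset. The right side is a stopped martingale, and it is
computed from data that played no part in choosing $t_Q$. Its mean is therefore
zero even after conditioning on the threshold.

If $S$ has atoms, attach an independent uniform variable to each score, including
the test score, and order the pairs lexicographically. Thresholds are then pairs,
and we take $t_Q=t_-$. The proofs of Theorems~\ref{thm:marginal}
and~\ref{thm:main} use only the ordering and the absence of ties, so they hold
unchanged. The function $g$ may see the threshold pair, but not the test point's
own tie-breaking variable.

\section{Theoretical guarantees}\label{sec:theory}

We first isolate the property of HLCP behind all of our upper bounds, and then
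treat aims (A1)--(A3) in turn. For $Q\in\cQ_j$, let
\[\mu(Q)=P_X(Q)+2^{-j},\qquad
\omega_Q(g)=\sup_t\sup_{x,x'\in Q}|g(x,t)-g(x',t)|,\]
and define
\begin{equation}\label{eq:V}
V(g)=\alpha\sum_{Q\in\cQ_J}P_X(Q)\,\omega_Q(g)
+14\sum_{j<J}\eta_j\sum_{Q\in\cQ_j}\mu(Q)\,\omega_Q(g).
\end{equation}
Only variation in $x$ contributes to $V(g)$.

\subsection{Marginal coverage and a key property}

Let $\cF_j$ be generated by all the data and randomness used before the balancing
batch of depth $j$. In particular, $t_Q$ is $\cF_j$-measurable for $Q\in\cQ_j$. The
probabilistic facts we need are collected in one lemma, proved in
Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:prob}
There are $\cF_j$-measurable sets $\cH_j\subseteq\cQ_j$ of hedged cells, random
variables $\zeta_Q$ for $Q\in\cH_j$, and an event $\Omega$ with
$\P(\Omega)\ge1-n^{-3}$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
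\item Given $\cF_j$, the variables $\zeta_Q$, $Q\in\cH_j$, are centred and
uncorrelated, and their variances sum to at most $9/n_j$. Also
$\sum_{Q\in\cH_j}|\zeta_Q|\le3$.
\item On $\Omega$, each $Q\in\cQ_j$, $j<J$, has $\theta_Q\le\frac32\eta_j\mu(Q)$.
If $Q$ merges the pools $u,v$, then $|R_u(t_0)|,|R_v(t_0)|\le9\theta_Q$ for some
$t_0$. If $Q$ is hedged, then $Q\in\cH_j$,
\[R_{w_Q}(t_Q)=\zeta_Q,\qquad\text{and}\qquad
|R_u(t_Q)|+\lambda|R_v(t_Q)|\le5\theta_Q.\]
\item The root error $\xi=R_{u_\cX}(t_*)$ satisfies $0\le\E\xi\le2/n$ and
$\E\xi^2\le5/(2n)$. Moreover, $\P\{\hq=\infty\}\le4/(\alpha n)$.
\end{enumerate}
\end{lemma}

Write $\Gamma_u(t)=\E[u(X)g(X,t)(\ind\{S\le t\}-\beta)]$, fix a point $x_Q$ in each
cell, and put
\[\cE(g)=\Gamma_{u_\cX}(t_*)+\sum_{Q\text{ hedged}}\Gamma_{w_Q}(t_Q),\qquad
Z(g)=\sum_{j<J}\sum_{Q\in\cH_j}g(x_Q,t_Q)\,\zeta_Q.\]
Here $\cE(g)$ is the error~\eqref{eq:err} conditional on the fitted rule, with
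$\beta$ in place of $1-\alpha$. This and Lemma~\ref{lem:prob}(a) give
\begin{equation}\label{eq:basic}
|\Err(g)-\E\,\cE(g)|\le\frac{\|g\|_\infty}n,\qquad \E Z(g)=0,\qquad
|\cE(g)|+|Z(g)|\le(1+3J)\|g\|_\infty.
\end{equation}
We will also use $(1+3J)\P(\Omega^c)\le1/n$, which holds since $2^J\le n$.

\begin{proposition}[Key property of HLCP]\label{prop:key}
On $\Omega$, simultaneously for all bounded measurable $g$,
\[|\cE(g)-Z(g)|\le V(g)+\|g\|_\infty|\xi|.\]
\end{proposition}

For constant $g$ the decomposition is exact, which gives aim (A1).

\begin{theorem}[Marginal coverage guarantee]\label{thm:marginal}
For every $P$, HLCP satisfies
\[1-\alpha\le\P\{Y_{n+1}\in\hC(X_{n+1})\}\le1-\alpha+\frac4n,\qquad
\P\{\hq=\infty\}\le\frac4{\alpha n}.\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
The coverage is $\beta+\E\,\cE(1)$. The variable
$\cE(1)-\xi-Z(1)=\sum_QR_{w_Q}(t_Q)-Z(1)$ vanishes on $\Omega$, and its absolute
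value never exceeds $1+3J$. Hence $|\E\,\cE(1)-\E\xi|\le1/n$. Both claims now
follow from Lemma~\ref{lem:prob}(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We use an elementary fact. For reals $c_1,c_2,m_1,m_2$, there is a $c$ between
$c_1$ and $c_2$ with
\begin{equation}\label{eq:fact}
|c_1m_1+c_2m_2-c(m_1+m_2)|\le|c_1-c_2|\min\{|m_1|,|m_2|\}\,\ind\{m_1m_2<0\}.
\end{equation}
If $m_1m_2\ge0$, take a weighted average. Otherwise take the $c_i$ whose $|m_i|$ is
larger.

Let $\Lambda_Q(t)=[\inf_Qg(\cdot,t),\sup_Qg(\cdot,t)]$. This interval has length at
most $\omega_Q=\omega_Q(g)$, and it contains the intervals of the children $Q',Q''$
of $Q$. Define
\[\Delta_Q=\sup_t\min_{c\in\Lambda_Q(t)}|\Gamma_{u_Q}(t)-cR_{u_Q}(t)|.\]

\emph{Leaves.} Put $m_1=(1-\beta)\P\{X\in Q,S\le t\}$ and
$m_2=-\beta\,\P\{X\in Q,S>t\}$. Then $R_{u_Q}(t)=m_1+m_2$, and
$\Gamma_{u_Q}(t)=c_1m_1+c_2m_2$ for some $c_1,c_2\in\Lambda_Q(t)$. Since
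$m_1\le\alpha P_X(Q)$, \eqref{eq:fact} gives $\Delta_Q\le\alpha P_X(Q)\omega_Q$.

\emph{Merged cells.} Take $t_0$ from Lemma~\ref{lem:prob}(b). By monotonicity,
$R_u(t)$ and $R_v(t)$ are both at least $-9\theta_Q$ when $t\ge t_0$, and both at
most $9\theta_Q$ when $t\le t_0$. So at any $t$ where their signs differ, one of
them is at most $9\theta_Q$ in absolute value. By~\eqref{eq:fact},
\[\Delta_Q\le\Delta_{Q'}+\Delta_{Q''}+9\theta_Q\omega_Q.\]

\emph{Hedged cells.} Say $u=u_{Q'}$ and $v=u_{Q''}$. Then
$\Delta_Q\le(1-\lambda)\Delta_{Q''}$. For some $c_1,c_2\in\Lambda_Q(t_Q)$, the
number $\Gamma_{w_Q}(t_Q)$ is within $\Delta_{Q'}+\lambda\Delta_{Q''}$ of
$c_1R_u(t_Q)+c_2\lambda R_v(t_Q)$. Replacing $c_1$ and $c_2$ by $g(x_Q,t_Q)$ and
using Lemma~\ref{lem:prob}(b), we obtain
\[e_Q:=|\Gamma_{w_Q}(t_Q)-g(x_Q,t_Q)\zeta_Q|
\le\Delta_{Q'}+\lambda\Delta_{Q''}+5\theta_Q\omega_Q.\]

Set $e_Q=0$ at merged cells. Every internal cell then satisfies
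$\Delta_Q+e_Q\le\Delta_{Q'}+\Delta_{Q''}+9\theta_Q\omega_Q$. Summing over internal
cells, the $\Delta$'s telescope. Since $9\theta_Q\le14\eta_j\mu(Q)$, this leaves
$\Delta_\cX+\sum_Qe_Q\le V(g)$. Finally,
$|\Gamma_{u_\cX}(t_*)|\le\Delta_\cX+\|g\|_\infty|\xi|$.
\end{proof}

\subsection{Coverage against threshold-dependent shift}

Our main result holds on any feature space.

\begin{theorem}[Robustness to threshold-dependent shift]\label{thm:main}
Run HLCP with any tuning satisfying~\eqref{eq:tuning}. For every $P$ and every
bounded measurable $g(x,t)$,
\[|\Err(g)|\le V(g)+\frac{3\|g\|_\infty}{\sqrt n}.\]
\end{theorem}

\begin{proof}
By~\eqref{eq:basic} and Proposition~\ref{prop:key},
\[|\Err(g)|\le\E|\cE(g)-Z(g)|+\frac{\|g\|_\infty}n
\le V(g)+\|g\|_\infty\Big(\E|\xi|+\frac2n\Big).\]
By Lemma~\ref{lem:prob}(c), the last bracket is at most
$\sqrt{5/(2n)}+2/n\le3/\sqrt n$.
\end{proof}

\subsubsection{Example: features in a cube}

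Let $\cX=[0,1]^d$, and form the partitions by halving the coordinates in cyclic
order. Cells of depth $j$ have volume $2^{-j}$ and diameter at most
$2\cdot2^{-j/d}$. If $d$ divides $J$, the leaves are cubes of side $h=2^{-J/d}$.

\begin{corollary}\label{cor:cube}
Let $d\ge3$ and $nh^d\ge18C_0\log n$. Run HLCP with leaves of side $h$,
$n_j=\lfloor n/(8(J-j)^2)\rfloor$ and $\eta_j^2=C_02^j\log n/n_j$.
\begin{enumerate}[label=(\alph*)]
\item \textup{(Lipschitz functions.)} For every $P$, if $g\ge0$ and each
$g(\cdot,t)$ is $L$-Lipschitz on a measurable set $A$, then
\[|\Err(g)|\le Lh\Bigg(\alpha+C\sqrt{\frac{\log n}{nh^d}}\Bigg)
+\|g\|_\infty\Big(P_X(A^c)+\frac3{\sqrt n}\Big),\]
where $C$ is an absolute constant. If $A=\cX$, then $g$ may take either sign.
\item \textup{(Indicator functions.)} If $P_X$ has a density bounded by
$f_{\max}$, then for every convex $B\subseteq\cX$ and every Borel set $T$ of
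thresholds,
\[\Big|\P\{Y_{n+1}\in\hC(X_{n+1})\mid X_{n+1}\in B,\ \hq\in T\}-(1-\alpha)\Big|
\le\frac{C_d\,f_{\max}\,h}{\P\{X_{n+1}\in B,\ \hq\in T\}}.\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\sum_jn_j\le\pi^2n/48\le n/4$. Since $l^22^{-l}\le9/8$ for integers
$l\ge1$, the assumption on $h$ gives $n_j\ge n/(16(J-j)^2)$ and $\eta_j\le1$. Thus
\eqref{eq:tuning} holds. As $\frac12-\frac1d\ge\frac16$,
\begin{equation}\label{eq:sum}
\sum_{j<J}\eta_j2^{-j/d}\le4\sqrt{\frac{C_0\log n}n}\sum_{j<J}(J-j)2^{j(1/2-1/d)}
\le C'h\sqrt{\frac{\log n}{nh^d}}.
\end{equation}

(a) If $A=\cX$, the first term of~\eqref{eq:V} is at most $\alpha Lh$, and
$\sum_{Q\in\cQ_j}\mu(Q)\omega_Q(g)\le4L2^{-j/d}$. Apply Theorem~\ref{thm:main}
and~\eqref{eq:sum}. For general $A$, let $A_0$ be a countable dense subset of $A$
and put
\[g'(x,t)=\min\Big\{\|g\|_\infty,\ \inf_{x'\in A_0}\big(g(x',t)+L\|x-x'\|\big)\Big\}.\]
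This function is $L$-Lipschitz in $x$, agrees with $g$ on $A$, and takes values in
$[0,\|g\|_\infty]$. Hence $|\Err(g)-\Err(g')|\le\|g\|_\infty P_X(A^c)$.

(b) Take $g=\ind\{x\in B,t\in T\}$. Then $\omega_Q(g)=0$ unless $Q$ meets the
boundary of $B$. By convexity, such cells of depth $j$ have total volume at most
$C_d2^{-j/d}$. Apply Theorem~\ref{thm:main}, \eqref{eq:sum}, and $n^{-1/2}\le h$.
\end{proof}

Part (a) should be compared with~\eqref{eq:hb} at the same $h$. Since
$n^{-1/2}=o(h)$, the two bounds have the same order, but (a) applies to the much
larger class of functions $g(x,t)$. When $nh^d/\log n\to\infty$, its leading
constant is $\alpha$ in place of $\frac12$. At the smallest allowed $h$,
\[\sup_P\sup_{g\in\cG}|\Err(g)|\le C(\log n/n)^{1/d},\]
which is polynomially better than the lower bound for RLCP in
Proposition~\ref{prop:rlcp}. For $d\le2$, the middle sum in~\eqref{eq:sum} is at
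most $J^2$, and the same argument gives $C(\log n)^{5/2}/\sqrt n$.

\subsubsection{The role of the bandwidth}

For RLCP, a small bandwidth makes the threshold noisy even when no localization was
needed. HLCP does not pay this price. If $g$ depends only on $t$, then $V(g)=0$,
and Theorem~\ref{thm:main} gives
\[\E\Big|\P\{Y_{n+1}\in\hC(X_{n+1})\mid\hq\}-(1-\alpha)\Big|\le\frac3{\sqrt n}\]
for every $P$ and every allowed $h$. In particular, if $S$ is independent of $X$
with distribution function $F$, then $\E|F(\hq)-(1-\alpha)|\le3/\sqrt n$. This is
the rate of unlocalized split conformal prediction, so the guarantees above are not
obtained by inflating the sets.

\subsection{Shifts that depend on the calibration data}

So far, as in~\eqref{eq:hb}, $g$ was fixed and we averaged over $D_n$. Now let
$\Err(g\mid D_n)$ be the version of~\eqref{eq:err} conditional on $D_n$, and let
$g$ be chosen after $D_n$ is seen. For $k\in[3,\infty]$, define
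\[\kappa=\min\{k,n^{d/(d+2)}\},\qquad
r_n(k)=\begin{cases}
(\kappa^d/n^{d+1})^{1/(3d+2)},&d\le2,\\[2pt]
(\kappa^{2/d}/n)^{1/d},&d\ge3.
\end{cases}\]
For fixed finite $k$, this is of order $n^{-2/5}$ when $d=1$, $n^{-3/8}$ when
$d=2$, and $n^{-1/d}$ when $d\ge3$. It increases with $k$ up to
$r_n(\infty)=n^{-1/(d+2)}$.

\begin{theorem}[Uniform training-conditional guarantee]\label{thm:uniform}
Let $\cX=[0,1]^d$. There are $C$ and $n_0$, depending only on $(\alpha,d)$, such
that for all $n\ge n_0$ and $k\in[3,\infty]$, HLCP can be tuned so that
\[\sup_{P\in\cP_k}\E\sup_{g\in\cG}|\Err(g\mid D_n)|
\le C\max\{r_n(k),(\log n/n)^{1/d}\}.\]
\end{theorem}

Proposition~\ref{prop:key} already holds for all $g$ at once, so only
$\sup_g|Z(g)|$ needs to be bounded. This is where the dyadic choice of $t_Q$
matters. Under $\cP_k$, the cells of depth $j$ use only $O(k/\eta_j)$ distinct
thresholds, and the errors $\zeta_Q$ of nearby cells sharing a threshold average
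out. The proof is in Appendix~\ref{app:uniform}.

\subsection{Lower bounds}

The next result needs no validity or efficiency assumption on the procedure.

\begin{theorem}[Optimality]\label{thm:lower}
Let $\cX=[0,1]^d$. There is $c=c(\alpha,d)>0$ such that every threshold procedure
satisfies, for all $n$ and all $k\in[3,\infty]$,
\begin{align*}
&\textup{(a)}\quad\sup_{P\in\cP_3}\sup_{g\in\cG}|\Err(g)|\ge c\,n^{-1/\max\{d,2\}},\\
&\textup{(b)}\quad\sup_{P\in\cP_k}\E\sup_{g\in\cG}|\Err(g\mid D_n)|\ge c\,r_n(k).
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), Theorem~\ref{thm:main} attains
the optimal exponent over $\cG$ in every dimension. By (b),
Theorem~\ref{thm:uniform} is sharp up to constants if $d\le2$ or
$k\ge(\log n)^{d/2}$, and up to a factor $(\log n)^{1/d}$ otherwise. Thus the
density bound does not affect the optimal exponent for a fixed shift, but it
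determines the exponent for a shift that sees the data.

\section{Discussion}\label{sec:discussion}

For $d\ge3$, the order of the RLCP covariate shift guarantee can be kept while
allowing arbitrary selection on the threshold. The change that makes this possible
is to place the estimation noise in the mixing weights, where it can be centred
conditionally on the threshold.

\subsection{Related work}

\paragraph{Localization and covariate shift.}
The closest work is \citet{hore2025}. More recently, \citet{min2026} and
\citet{conrad2026} bounded the pointwise conditional coverage error of RLCP, in the
latter case for the realized set. Pointwise control is stronger in kind than ours,
but it requires the conditional score distribution to be smooth in $x$. In the
Lipschitz case their bounds have the form $h+(nh^d)^{-1/2}$, which is at best
$n^{-1/(d+2)}$. \citet{gibbs2023} obtain exact coverage over finite-dimensional
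classes of shifts, and quantify the error over larger classes, for shifts that
depend on $x$ only. \citet{jin2024} treat selection by a rule known to the analyst,
whereas our $g$ is unknown.

\paragraph{Multivalid coverage and multicalibration.}
Conditioning on both a group and the threshold is the multivalid coverage of
\citet{gupta2022}, \citet{bastani2022} and \citet{jung2023}. Test functions of the
feature and the prediction appear in \citet{deng2023}. Allowing a different test
function at each predicted value is swap multicalibration \citep{gopalan2023}. The
criterion~\eqref{eq:err} is therefore not new. The multivalid guarantees just cited
concern finitely many groups and assume a smooth score distribution, of the kind
described by $\cP_k$. For polynomially many groups and bounded densities,
\citet{collina2026} show that the optimal rate is $n^{-1/3}$ up to logarithms. An
$\epsilon$-net of the Lipschitz functions has log-cardinality of order
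$\epsilon^{-d}$, so applying such finite-class bounds to a net gives nothing better
than $n^{-1/(d+2)}$. The exponent $2/5$, which we obtain for $d=1$, also appears in
a lower bound of \citet{gibbstib2025} for deterministic mean predictors.

\paragraph{Techniques.}
Randomizing to obtain calibration goes back to \citet{foster1998}. Our pairwise
step, in which one pool is settled and the other moves on, resembles pivotal
sampling \citep{deville1998,grafstrom2012}. Removing the bias of a ratio by
sampling until a target is reached is the idea of inverse sampling
\citep{haldane1945}. The Appendix uses dyadic chaining as in \citet{dudley1969},
and the two-point and Assouad arguments described in \citet{tsybakov2009}.

\subsection{Limitations and open questions}

HLCP does not dominate RLCP for every shift $g(x)$. Our bound contains terms of
order $n^{-1/2}$, up to logarithms, and needs $nh^d\gtrsim\log n$. For shifts that
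ignore the threshold, the bound of \citet{hore2025} can therefore be smaller when
$d\le2$, when $g$ is supported on a very small set, or when $h$ is below this
range. We do not know whether the logarithmic factors in our upper bounds can be
removed. Finally, our results are theoretical. The constant $C_0$ is large and has
not been optimized, and we make no claim about performance at moderate sample
sizes.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:prob}}\label{app:lemma}

We use the inequality of \citet{freedman1975}. If $W$ is a sum of martingale
differences bounded in absolute value by $\rho$, whose conditional variances sum to
at most $\sigma^2$, then
\[\P\{|W|\ge x\}\le2\exp\{-x^2/(2\sigma^2+2\rho x/3)\}.\]
Fix $Q\in\cQ_j$ with $j<J$, and put $\varepsilon=\eta_j\mu(Q)/32$.
By~\eqref{eq:tuning}, $\varepsilon\ge1/n$, and
\begin{equation}\label{eq:freedman}
\rho\le\frac3{n_j},\quad\sigma^2\le\frac{9\mu(Q)}{n_j}
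\quad\Longrightarrow\quad
\P\{|W|\ge\varepsilon\}\le2e^{-cn_j\eta_j^2\mu(Q)}\le2n^{-cC_0},
\end{equation}
for an absolute constant $c>0$. In particular, this applies to the centred batch
mean of any variable whose absolute value is at most $\ind\{X\in Q\}$.

\paragraph{The comparison batch.}
Condition on all deeper stages, which fixes the two pools received by $Q$. For
either pool $u$, let $F_u(t)=\E[u(X)\ind\{S\le t\}]$. Choose
$-\infty=s_0<\dots<s_n=\infty$ with $\P\{s_{l-1}<S\le s_l\}=1/n$. Let $\Omega_Q$ be
the event that $P_X(Q)$ and all the $F_u(s_l)$, for both pools, are estimated to
within $\varepsilon$. By monotonicity,
$\sup_t|\widehat F_u(t)-F_u(t)|\le\varepsilon+1/n\le2\varepsilon$ on $\Omega_Q$.
Since $R_u(t)=F_u(t)-\beta F_u(\infty)$, on $\Omega_Q$ we have, for both pools,
\begin{equation}\label{eq:accurate}
\tfrac12\eta_j\mu(Q)\le\theta_Q\le\tfrac32\eta_j\mu(Q),\qquad
\sup_t|\widehat R_u(t)-R_u(t)|\le4\varepsilon\le\theta_Q/4.
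\end{equation}

Suppose that $Q$ is merged. Take $t_0=\infty$ if $\widehat R(\infty)\le2\theta_Q$,
and $t_0=t_Q$ otherwise. In both cases the two empirical excess coverages at $t_0$
lie in $[-8\theta_Q,2\theta_Q]$. On $\Omega_Q$, the true ones therefore lie in
$[-9\theta_Q,9\theta_Q]$.

\paragraph{The balancing batch.}
Let $\cH_j$ consist of the hedged cells $Q\in\cQ_j$ for which $\Omega_Q$ holds.
Condition on $\cF_j$ and take $Q\in\cH_j$. By~\eqref{eq:accurate}, the numbers
$a=R_u(t_Q)$ and $b=-R_v(t_Q)$ satisfy
\[\tfrac34\theta_Q\le a\le\tfrac94\theta_Q,\qquad
b\ge\widehat b-\tfrac14\theta_Q\ge\tfrac{31}4\theta_Q,\qquad
\frac b\ell\le\frac{2b}{n_j\widehat b}\le\frac3{n_j}.\]
Define
\[\zeta_Q=\sum_{i=1}^{n_j}\ind\{i\le\tau\}\,\frac{aB_i-bA_i}\ell.\]
Since $\E A_i=a$ and $\E B_i=b$, the summands are martingale differences for the
filtration that reveals the batch and its rounding variables one point at a time.
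The pools $u$ and $v$ are supported on different children, and $a\le b$. So the
$i$th summand is at most $(3/n_j)\ind\{X_i\in Q\}$ in absolute value. It follows
that $\zeta_Q$ is centred with variance at most $9P_X(Q)/n_j$, and that
$\sum_{Q\in\cH_j}|\zeta_Q|\le3$. For distinct cells, summands with the same index
have product zero, and summands with different indices are orthogonal. This
proves~(a).

Let $\Omega$ be the event that $\Omega_Q$ holds at every internal cell, and that
$|\zeta_Q|\le\varepsilon$ and $|n_j^{-1}\sum_{i\le n_j}B_i-b|\le\varepsilon$ at
every hedged cell. There are fewer than $n$ internal cells, and at most $2n+5$
conditions for each. By~\eqref{eq:freedman}, $\P(\Omega^c)\le n^{-3}$ once the
absolute constant $C_0$ is large enough.

On $\Omega$, a hedged cell has
$\sum_{i\le n_j}B_i\ge n_j(b-\varepsilon)\ge n_j\widehat b/2$. This sum is an
integer, so it is at least $\ell$. The walk has steps in $\{-1,0,1\}$, and hence
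$\tau\le n_j$. The ratio in~\eqref{eq:lambda} then equals $(a-\zeta_Q)/b$, which
lies in $[0,1]$ because $|\zeta_Q|\le\theta_Q/16$. So $\lambda$ is not reset, and
\[R_{w_Q}(t_Q)=a-\lambda b=\zeta_Q,\qquad a+\lambda b=2a-\zeta_Q\le5\theta_Q.\]
This completes~(b).

\paragraph{The final batch.}
Condition on $u_\cX$, and let $p=\E[u_\cX(X)]$. If $p=0$, then $\xi=0$ and $t_*$ is
almost surely not used, so assume $p>0$. The count $N$ is binomial with success
probability $p$ and at least $n/2$ trials, which gives $\E[1/(N+1)]\le2/(pn)$.
Given $N$, the kept scores are i.i.d.\ with the continuous distribution function
$F=F_{u_\cX}/p$, and $\xi=p(F(t_*)-\beta)$. Put $r=\lceil\beta(N+1)\rceil$. Then
$F(t_*)$ is the $r$th of $N$ uniform order statistics, or equals $1$ if $r=N+1$.
Its mean is $r/(N+1)\in[\beta,\beta+\frac1{N+1}]$, and its variance is at most
$\frac1{4(N+1)}$. Therefore
\[0\le\E\xi\le\E\frac p{N+1}\le\frac2n,\qquad
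\E\xi^2\le\E\frac{5p^2}{4(N+1)}\le\frac5{2n}.\]
Finally, every $t_Q$ is finite, and $t_*=\infty$ only if $(1-\beta)(N+1)<1$. Since
$1-\beta\ge\alpha/2$,
\[\P\{\hq=\infty\}\le\E\frac p{(1-\beta)(N+1)}\le\frac4{\alpha n}.\]
This proves~(c). \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

Constants may depend on $d$, and $n$ is large. We use the cyclic partitions of the
cube.

\paragraph{Tuning.}
Let $\epsilon=\max\{r_n(k),(480C_0\log n/n)^{1/d}\}$ and
$J=\lfloor d\log_2(1/\epsilon)\rfloor$, so that $2^J\le\epsilon^{-d}\le n$. If
$d\ge3$, put $j_*=J$. If $d\le2$, then
$\epsilon=r_n(k)\in[n^{-2/5},n^{-1/(d+2)}]$, and we put
$j_*=\lfloor\log_2(n\epsilon^2)\rfloor$. In that case $0\le j_*\le J$, with $j_*=J$
whenever $\kappa<k$. Set
\[\gamma=\tfrac1{20},\qquad\pi_j=2^{-\gamma|j-j_*|},\qquad
n_j=\lfloor n\pi_j/240\rfloor,\qquad\eta_j=\epsilon\,2^{j/d}\pi_j.\]
Then $\sum_j\pi_j\le60$, $\eta_j\le1$, and
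\[n_j\eta_j^22^{-j}\ge n\epsilon^22^{-j(1-2/d)}\pi_j^3/480.\]
If $d\ge3$, then $1-2/d>3\gamma$, so the right side is at least
$n\epsilon^d/480\ge C_0\log n$. If $d\le2$, it is at least $n^{1/5-3\gamma}/480$,
which exceeds $C_0\log n$ for large $n$. Hence~\eqref{eq:tuning} holds.

For $g\in\cG$ we have $V(g)\le C\epsilon(1+\sum_j\pi_j)\le C\epsilon$.
Proposition~\ref{prop:key}, Jensen's inequality and the calculation in the proof of
Theorem~\ref{thm:main} give
\[\E\sup_{g\in\cG}|\Err(g\mid D_n)|\le C\epsilon+\frac3{\sqrt n}+\E\sup_{g\in\cG}|Z(g)|.\]
Since $n^{-1/2}\le\epsilon$, it remains to bound the last term by $C\epsilon$.

\paragraph{Counting thresholds.}
Let $k<\infty$ and $Q\in\cH_j$. The function $\max\{R_u,R_v\}$ is
$kP_X(Q)$-Lipschitz. By~\eqref{eq:accurate}, it is at most $\frac54\theta_Q$ to the
left of $t_-$, and at least $\frac74\theta_Q$ at $t_+$. Hence $I_Q\subseteq[0,1)$
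has length at least $\theta_Q/(2kP_X(Q))\ge\eta_j/(4k)$. So $t_Q$ is a multiple of
$2^{-l}$, where $l$ is least with $2^l\ge4k/\eta_j$. The cells of $\cH_j$ thus use
at most $K_j=8k/\eta_j$ thresholds. This bound is trivially true when $k=\infty$.

\paragraph{Chaining.}
Fix $j$. For a cell $U\in\cQ_i$ with $i\le j$, let $Z_{U,t}$ be the sum of
$\zeta_Q$ over those $Q\in\cH_j$ with $Q\subseteq U$ and $t_Q=t$. If
$U_0\supseteq\dots\supseteq U_j=Q$ are the ancestors of $Q$, then
\[g(x_Q,t)=g(x_{U_0},t)+\sum_{i=1}^j\big(g(x_{U_i},t)-g(x_{U_{i-1}},t)\big).\]
For $g\in\cG$, the term of depth $i$ is at most $4\cdot2^{-i/d}$ in absolute value.
So depth $j$ contributes at most
$4\sum_{i\le j}2^{-i/d}\sum_{U\in\cQ_i}\sum_t|Z_{U,t}|$ to $\sup_g|Z(g)|$. For each
$i$, at most $\min\{2^iK_j,2^j\}$ pairs $(U,t)$ occur. Lemma~\ref{lem:prob}(a) and
the Cauchy--Schwarz inequality give $\E\sup_g|Z(g)|\le12\sum_{j<J}T_j$, where
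\[T_j=\sqrt{\frac{2^j}{n_j}}\sum_{i\ge0}2^{-i/d}\min\{2^iy_j,1\}^{1/2},\qquad
y_j=2^{-j}K_j=\frac{8k}{\epsilon\pi_j}\,2^{-j(1+1/d)}.\]

\paragraph{The case $d\ge3$.}
The terms of the sum over $i$ grow geometrically while $2^i\le1/y_j$, and decay
geometrically afterwards. The sum is therefore at most $C\min\{1,y_j^{1/d}\}$. With
$l=J-j$, this gives
\[T_j\le C(n\epsilon^d)^{-1/2}\min\{1,k^{1/d}\epsilon\}\,
2^{-l[(1-\gamma)/2-(1+1/d+\gamma)/d]}.\]
The square bracket is at least $\frac{19}{40}-\frac{83}{180}>0$. If $\kappa=k$, then
$n\epsilon^d\ge k^{2/d}$. Otherwise $\epsilon\ge n^{-1/(d+2)}$, so that
$(n\epsilon^d)^{-1/2}\le\epsilon$. In both cases $\sum_jT_j\le C\epsilon$.

\paragraph{The case $d\le2$.}
For $j=j_*-l\le j_*$, we have
$T_j\le C\sqrt{2^j/n_j}\le C\epsilon2^{-l(1-\gamma)/2}$. Depths $j=j_*+l>j_*$ occur
only if $\kappa=k$. The definition of $r_n(k)$ then gives
$(n\epsilon^2)^{1+1/d}=k/\epsilon$, and so $y_j\le C2^{-l(3/2-\gamma)}$. Using
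$\min\{z,1\}^{1/2}\le z^{2/5}$ and $\frac25<\frac1d$, we get
\[T_j\le C\sqrt{2^j/n_j}\;y_j^{2/5}
\le C\epsilon\,2^{-l[(2/5)(3/2-\gamma)-(1+\gamma)/2]}=C\epsilon\,2^{-0.055\,l}.\]
Again $\sum_jT_j\le C\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{A family of distributions.}
Put $a_0=\min\{\alpha,1-\alpha\}/4$ and $c_0=\sqrt{a_0/32}$. Take integers
$M\ge m\ge1$, and numbers $a,\delta$ with
\begin{equation}\label{eq:family}
0<a\le a_0,\qquad0<\delta\le\min\big\{a/2,\ c_0\sqrt{M^d/n}\big\}.
\end{equation}
Let $X$ be uniform on the sites $z\in\{0,\frac1M,\dots,\frac{M-1}M\}^d$. Cut
$[\frac13,\frac23)$ into $m^d$ equal half-open bands, indexed by
$(\mathbb Z/m\mathbb Z)^d$. Let $I_z$ be the band with index $Mz\bmod m$. Distinct
sites with the same band are at distance at least $m/M$.

Given signs $\sigma_z\in\{\pm1\}$, define
$e_z(t)=\P\{S\le t\mid X=z\}-(1-\alpha)$ as follows. It equals $\sigma_z\delta-a$
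from $\frac13$ to the left end of $I_z$, and $\sigma_z\delta+a$ from the right end
of $I_z$ to $\frac23$. Elsewhere on $[0,1]$ it is interpolated linearly, with
$e_z(0)=\alpha-1$ and $e_z(1)=\alpha$. This family has three properties.
\begin{enumerate}[label=(\roman*)]
\item The conditional density of $S$ is at most $\max\{3,6am^d\}$.
\item For $t\notin I_z$, we have $|e_z(t)|\ge a/2$. For $t\in I_z$, changing
$\sigma_z$ from $-1$ to $+1$ raises $e_z(t)$ by $2\delta$.
\item Flipping one sign changes the law of $D_n$ by at most $\frac14$ in total
variation.
\end{enumerate}
For (iii), the flip moves conditional mass $2\delta$ between $[0,\frac13]$ and
$[\frac23,1]$. The density is constant on each of these, and each has mass at least
$2a_0$. So the Kullback--Leibler divergence between the two conditional laws is at
most their $\chi^2$ divergence, which is at most $4\delta^2/a_0$. Pinsker's
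inequality then bounds the total variation by
$\sqrt{2n\delta^2/(a_0M^d)}\le\frac14$.

A sum of signed tents $\pm(r-\|x-z\|)_+$ with centres at least $2r$ apart is
$1$-Lipschitz. Hence
\begin{equation}\label{eq:g1}
g_\sigma(x,t)=\sum_z\operatorname{sign}(e_z(t))\Big(\frac1{2M}-\|x-z\|\Big)_+
\ \text{ lies in $\cG$, and }\
\Err(g_\sigma)=\frac{\E|e_{X_{n+1}}(\hq)|}{2M}.
\end{equation}

\paragraph{Proof of (a).}
Take $m=1$, $a=a_0$, and the largest $\delta$ allowed by~\eqref{eq:family}. By (i),
the distributions lie in $\cP_3$. Write $e_z^\pm$ for the two versions of $e_z$. By
(ii), $|e_z^+(t)|+|e_z^-(t)|\ge2\delta$ for every $t$. By (iii), with the other
signs fixed, the two laws of $\hq$ given $X_{n+1}=z$ share mass at least $\frac34$.
Averaging over uniform signs, we get $\E|e_{X_{n+1}}(\hq)|\ge\frac34\delta$. So
$\Err(g_\sigma)\ge3\delta/(8M)$ for some $\sigma$. The choice $M=1$ gives
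$cn^{-1/2}$, and $M=\lceil n^{1/d}\rceil$ gives $cn^{-1/d}$.

\paragraph{Proof of (b).}
Put $\delta=a/(2m)$ and suppose that~\eqref{eq:family} holds. We claim that, under
uniformly random signs,
\begin{equation}\label{eq:claim}
\E\sup_{g\in\cG}|\Err(g\mid D_n)|\ge\frac a{16M}.
\end{equation}
Let $p=\P\{\hq\in I_{X_{n+1}}\}$, also averaged over the signs. If $p\le\frac12$,
then (ii) and~\eqref{eq:g1} give the lower bound $a/(8M)$.

Now suppose $p>\frac12$. Define
\[g_z(x,t)=\Big(\frac m{2M}-\|x-z\|\Big)_+\ind\{t\in I_z\},\qquad
W_z=\Err(g_z\mid D_n).\]
For each $t$, the sites with $t\in I_z$ are at least $m/M$ apart. So every signed
sum of the $g_z$ lies in $\cG$, and the supremum in~\eqref{eq:claim} is at least
$\sum_z|W_z|$.

Let $\Psi_z=\P\{\hq\in I_z\mid D_n,X_{n+1}=z\}\in[0,1]$. This function of the data
does not involve the signs. Fix the data and all signs except $\sigma_z$. By (ii),
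the two values of $W_z$ differ by exactly $m\delta M^{-d-1}\Psi_z$. Let $\P_\pm$ be
the two laws of $D_n$. Then (iii) gives
\[\E_+|W_z|+\E_-|W_z|\ge\frac{m\delta}{M^{d+1}}\int\Psi_z\,\mathrm d(\P_+\wedge\P_-)
\ge\frac{m\delta}{M^{d+1}}\Big(\frac{\E_+\Psi_z+\E_-\Psi_z}2-\frac14\Big).\]
Averaging over the other signs and summing over $z$,
\[\E\sum_z|W_z|\ge\frac{m\delta}{2M}\Big(p-\frac14\Big)\ge\frac a{16M}.\]
This proves~\eqref{eq:claim}.

It remains to choose the parameters. Let $c_1=\min\{a_0,c_0\}$, and note that
$c_1\le\frac18$.
\begin{itemize}
\item If $d\ge3$, take $m=\lfloor\kappa^{1/d}\rfloor$, $M=\lceil1/r_n(k)\rceil$ and
$a=c_1$. Then $m\le n^{1/(d+2)}\le M$, and
$\sqrt{M^d/n}\ge\kappa^{-1/d}\ge1/(2m)$.
\item If $d\le2$, take $m=M=\lceil(n\kappa^2)^{1/(3d+2)}\rceil$ and
$a=c_1\kappa/M^d$. Then $M^d\ge\kappa$, because $n^d\ge\kappa^{d+2}$. Also
$a/m\le c_1\sqrt{M^d/n}$, because $M^{3d+2}\ge n\kappa^2$.
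\end{itemize}
In both cases~\eqref{eq:family} holds, $6am^d\le k$, and $a/M\ge c\,r_n(k)$. \qed

\subsection{Proof of Proposition~\ref{prop:rlcp}}\label{app:rlcp}

\paragraph{Small bandwidths.}
Let $X$ be uniform on the cube. Let $S$ be independent of $X$, with one of the two
laws of Appendix~\ref{app:lower} given by $M=m=1$, $a=a_0$ and
$\delta=\min\{a_0/2,c_0(nh^d)^{-1/2}\}$. RLCP uses only the scores in its window.
The window is independent of the scores and contains at most $nh^d$ points on
average. So the two laws of $\hq$ have Kullback--Leibler divergence at most
$4nh^d\delta^2/a_0$, and total variation distance at most $\frac14$. As in the proof
of Theorem~\ref{thm:lower}(a), one of them has $\E|e(\hq)|\ge\frac34\delta$, where
$e(t)=\P\{S\le t\}-(1-\alpha)$. This expectation is $\Err(g)$ for
$g(x,t)=\operatorname{sign}(e(t))$, which lies in $\cG$.

\paragraph{Large bandwidths.}
Put $r=\min\{h/2,1\}$. Let $X$ be uniform on the two points $z_0=0$ and
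$z_1=(r,0,\dots,0)$. Let $S$ be uniform on $[0,\frac12]$ at $z_0$ and uniform on
$[\frac12,1]$ at $z_1$. The window contains both points with probability at least
$2^{-d}$, and this probability is the same for either test feature. On that event
RLCP is split conformal prediction, so the coverage at $z_0$ exceeds that at $z_1$
by $2\min\{\alpha,1-\alpha\}-o(1)$, uniformly in $h$. Off that event, the two
coverages are equal by symmetry. The function $g(x,t)=r/2-x_1$, where $x_1$ is the
first coordinate, lies in $\cG$ and so has $\Err(g)\ge cr$ for large $n$.

Both examples lie in $\cP_3$. Together they give the first inequality. The second
holds because $\max\{h,(nh^d)^{-1/2}\}\ge n^{-1/(d+2)}$. \qed

\end{document}
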